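\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand\NN{\mathbb{N}}
\newcommand\RR{\mathbb{R}}
\newcommand\ZZ{\mathbb{Z}}
\newcommand\TT{\mathbb{T}}
\newcommand\ii{\mathrm{i}}
\newcommand\cS{\mathcal{S}}
\newcommand\cG{\mathcal{G}}
\newcommand\cV{\mathcal{V}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Finite differences, subdivision and exact Galerkin coarsening}
\author{Claude}
\date{Autonomous unpublished manuscript}

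\begin{document}
\maketitle

\begin{abstract}
In this paper, we show that geometric and Galerkin multigrid can be made to coincide. We consider symmetric, consistent, elliptic finite difference schemes for homogeneous constant coefficient operators of order $2q$ in $d\ge2$ variables that satisfy the Legendre condition. For every such scheme and every diagonal dilation, we construct a local grid transfer operator with periodic rules whose Galerkin matrix is exactly the rediscretized matrix. A scalar subdivision mask suffices if the dilation factors exceed the radius of the stencil by at least $2q+4$. This bound is sharp up to the additive constant. For isotropic dilation, the operator can be chosen so that its subdivision process converges in $H^q$. Hence every such difference scheme is a conforming Galerkin scheme, with nested spaces and a stable, compactly supported basis. We also prove that the geometric V-cycle with these operators, one Gauss-Seidel step before and after the coarse grid correction and a fixed number of anisotropic levels is optimal on Lipschitz domains.
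\end{abstract}

\section{Introduction}

In this paper, we study a question that arises from the work of Charina, Donatelli, Romani and Turati \cite{CDRT}, who use anisotropic subdivision schemes as grid transfer operators for finite difference discretizations of elliptic problems. Their V-cycle is geometric: each coarse matrix is obtained by discretizing the differential operator again. The analysis that links subdivision to multigrid \cite{CDRT1}, on the other hand, is carried out for Galerkin coarse matrices. For the dilation
\begin{equation}\label{eq:M}
M=\diag(m_1,\dots,m_d),\qquad m_i\in\NN,\quad m_i\ge2,\qquad \abs{M}:=\det M,
\end{equation}
and a grid transfer operator $P$, the two approaches agree precisely when
\begin{equation}\label{eq:main}
A_{\rm coarse}=\abs{M}^{-1}\,P^TA_{\rm fine}\,P .
\end{equation}
We prescribe both matrices and regard \eqref{eq:main} as an equation for a local operator $P$.

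A solution combines the advantages of the two approaches. A Galerkin V-cycle with a convergent smoother cannot diverge, and it can be analyzed without full elliptic regularity \cite{BP,XZ}. However, its coarse stencils grow with the mask, which has motivated several ways of sparsifying them \cite{FS,WY}. Rediscretization keeps the stencil, but loses the variational structure. The theory in \cite{BPX} replaces \eqref{eq:main} by an inequality, and its V-cycle bounds depend on the number of levels unless the problem is fully regular. The uniform bounds in \cite{Brenner}, for nonconforming elements, need sufficiently many smoothing steps. For cell-centred schemes, where \eqref{eq:main} fails by a factor of two, the V-cycle can diverge \cite{Wong}.

The classical solution of \eqref{eq:main} is linear interpolation on triangles for the five-point Laplacian \cite{Courant}. It relies on nested triangulations and is lost already for $M=\diag(2,3)$. Further solutions are obtained by starting from a refinable function and computing its stiffness matrix, which is a difference scheme \cite{SF}, but then the stencil is not prescribed. For $d=1$, equation \eqref{eq:main} is linear in the squared modulus of the subdivision symbol, and one can argue by spectral factorization as in \cite{Daub}. This tool is not available for $d\ge2$. We are not aware of a solution for general stencils, or even for the thirteen-point biharmonic one.

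We treat all symmetric, consistent and elliptic constant coefficient stencils whose differential operator is homogeneous and satisfies the Legendre condition (Definitions \ref{d:gram} and \ref{d:symbol}). The latter condition holds for every second order elliptic operator, for every elliptic operator in two variables, for polyharmonic operators and for the operators in \cite{CDRT}. Theorem \ref{t:exact} shows that \eqref{eq:main} has a local solution for every dilation \eqref{eq:M}. Its rules vary periodically over the grid, and they reduce to a single scalar mask if the $m_i$ are large enough. Theorem \ref{t:basis} shows that, for $M=mI$, a suitable solution generates nested subspaces of $H^q(\RR^d)$ whose stiffness matrices are the given difference matrices. This yields a converse to the result of Strang and Fix \cite{SF}, with the exact correspondence between the accuracy of the stencil and the polynomials generated (Corollary \ref{c:SF}). Theorem \ref{t:vcycle} proves optimality of the resulting geometric V-cycle on Lipschitz domains, for a fixed number of anisotropic levels. Theorems \ref{t:exact} and \ref{t:basis} are existence results, and we give no bound on the size of the masks. Our constants are not claimed to be uniform in the anisotropy.

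The construction follows the pattern of Nash's isometric embeddings \cite{Nash}. We first find an operator that decreases the energy, then write the missing energy as a sum of squares, and finally restore it by oscillations in orthogonal directions. Local bubbles have been used before to realize prescribed element matrices of stabilized and mimetic methods on a single mesh \cite{BBF,BLSS}, and to make refinable functions orthogonal \cite{DGH}. A general stencil comes with no element matrices, and the same stencil has to be recovered on all levels by a process that converges.

The paper has the following structure. Section \ref{sec:back} fixes the notation. In Section \ref{sec:exact}, we solve \eqref{eq:main} and show that several natural strengthenings of the result are false. Section \ref{sec:basis} deals with convergence and refinable bases, and Section \ref{sec:mg} with the V-cycle. Section \ref{sec:concl} lists some open questions.

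\section{Background on difference schemes and subdivision}\label{sec:back}

\subsection{Difference schemes}

Throughout, $d\ge2$. Sequences on $\ZZ^d$ are real and, unless they are polynomial, finitely supported. Trigonometric polynomials, scalar or matrix valued, have real Fourier coefficients, so the real valued ones are even. Periodic functions are considered on $\TT=[-\pi,\pi]^d$. The space $\Pi_k$ of polynomials of total degree at most $k$ is identified with its restriction to $\ZZ^d$.

We set $\hat v(x)=\sum_\alpha v(\alpha)e^{-\ii\alpha\cdot x}$ and denote by $T(f)$ the convolution with the Fourier coefficients $\mathrm f(\alpha)$ of a trigonometric polynomial $f$. For a bounded periodic weight $F\ge0$ let
\[
\norm{v}_F^2=(2\pi)^{-d}\int_\TT F\abs{\hat v}^2\,dx .
\]
Thus $\norm{v}_f^2=\langle T(f)v,v\rangle$. The $\ell^2$-norm is $\norm{v}$. We also put
\[
\lambda_i(x)=2-2\cos x_i,\qquad \lambda=\sum_{i=1}^d\lambda_i,\qquad z_\mu(x)=\prod_{i=1}^d(1-e^{-\ii x_i})^{\mu_i},\qquad \nabla^\mu=T(z_\mu).
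\]
The functions $1-e^{-\ii x_i}$ are local coordinates at $0$, which has two consequences. First, the trigonometric polynomials that are $O(\abs{x}^k)$ form the ideal generated by the $z_\mu$, $\abs\mu=k$, and the corresponding convolutions annihilate $\Pi_{k-1}$. Second, a function $F$ that is analytic at $0$ and satisfies $F(-x)=\overline{F(x)}$ agrees up to $O(\abs{x}^{k+1})$ with a unique real linear combination of the $z_\mu$, $\abs\mu\le k$.

\begin{definition}\label{d:gram}
A homogeneous polynomial $\sigma$ of degree $2q$ is \emph{Gram positive} if
\[
\sigma(x)=\sum_{\abs\mu=\abs\nu=q}a_{\mu\nu}\,x^{\mu+\nu}
\]
with a real, symmetric, positive definite matrix $(a_{\mu\nu})$.
\end{definition}

This is the Legendre condition for the bilinear form
\[
a(u,v)=\sum_{\mu,\nu}a_{\mu\nu}\int_{\RR^d}\partial^\mu u\,\partial^\nu v\,dx,\qquad u,v\in H^q(\RR^d).
\]
Equivalently, $\sigma-\eta\sum_{\abs\mu=q}x^{2\mu}$ is a sum of squares for some $\eta>0$. Hence positive definite quadratic forms, positive definite forms in two variables and $\abs{x}^{2q}$ are Gram positive. So is $\sum_i\varepsilon_ix_i^{2q}$ for $\varepsilon_i>0$, because $\sum_i(\mu_i/q)x_i^{2q}-x^{2\mu}$ is a sum of squares for $\abs\mu=q$ \cite{Hurwitz}.

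\begin{definition}\label{d:symbol}
Let $\sigma$ be a positive definite form of degree $2q$. A \emph{difference symbol} for $\sigma$ is an even trigonometric polynomial $f$ such that $f>0$ on $\TT\setminus\{0\}$ and $f=\sigma+O(\abs{x}^{2q+2})$. Its \emph{radius} is $\max\{\abs\alpha_\infty:\mathrm f(\alpha)\ne0\}$. For an integer $n>q$, the symbol has \emph{accuracy} $2(n-q)$ if $f=\sigma b+O(\abs{x}^{2n})$ for some polynomial $b$.
\end{definition}

We may take $b$ even, and $b(0)=1$. The accuracy is the order of consistency when a local average of the right-hand side is allowed, as in compact difference schemes. Every difference symbol has accuracy $2$ and is bounded above and below by positive multiples of $\lambda^q$.

If $f$ is a difference symbol for $\sigma$, a \emph{rediscretization} on the grid $M\ZZ^d$ is any difference symbol $g$ for $\sigma_M=\sigma(M^{-1}\cdot)$. For $M=mI$, using the same stencil again means $g=m^{-2q}f$. The symbols of two consecutive levels in \cite{CDRT} are of the form
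\begin{equation}\label{eq:model}
f=\sum_{i=1}^d\varepsilon_i\lambda_i^q,\qquad g=\sum_{i=1}^d\varepsilon_im_i^{-2q}\lambda_i^q,\qquad \varepsilon_i>0 .
\end{equation}

\subsection{Subdivision and grid transfer operators}

The subdivision operator with dilation $M$ and symbol $p(x)=\sum_\alpha\mathrm p(\alpha)e^{-\ii\alpha\cdot x}$, a trigonometric polynomial, is $(\cS_pv)(\alpha)=\sum_\beta\mathrm p(\alpha-M\beta)v(\beta)$. Let $\Gamma=\prod_i\{0,\dots,m_i-1\}$ and, for $y\in\TT$, let $x_\gamma=M^{-1}(y+2\pi\gamma)$, $\gamma\in\Gamma$. Since $\widehat{\cS_pv}(x)=p(x)\hat v(Mx)$, for every weight $F$ we have
\begin{equation}\label{eq:G}
\abs{M}^{-1}\norm{\cS_pv}_F^2=\norm{v}_{\cG_pF}^2,\qquad (\cG_pF)(y)=\abs{M}^{-2}\sum_{\gamma\in\Gamma}F(x_\gamma)\abs{p(x_\gamma)}^2 .
\end{equation}
If $F$ is a trigonometric polynomial, so is $\cG_pF$. The symbol $p$ satisfies the \emph{zero conditions of order $n$} if $p(0)=\abs{M}$ and $p(x_\gamma)=O(\abs{y}^n)$ for $\gamma\ne0$. The equivalent sum rules give
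\begin{equation}\label{eq:sum}
\cS_p\bigl[\pi(M\cdot)\bigr]=\abs{M}^{-1}T(p)\pi,\qquad \pi\in\Pi_{n-1}.
\end{equation}
The basic example is the tensor product B-spline symbol
\[
B_n(x)=\abs{M}\prod_{i=1}^d h_i(x)^n,\qquad h_i(x)=\frac1{m_i}\sum_{k=0}^{m_i-1}e^{-\ii kx_i}.
\]
Its factors satisfy
\begin{equation}\label{eq:h}
\abs{h_i}\le1,\qquad \lambda_i(x)\abs{h_i(x)}^2=m_i^{-2}\lambda_i(Mx),\qquad \sum_{\gamma_i=0}^{m_i-1}\abs{h_i(x_\gamma)}^2=1 .
\end{equation}

\begin{definition}
A \emph{grid transfer operator} with dilation $M$ and period $K\in\NN$ is a real matrix $P=(P(\alpha,\beta))_{\alpha,\beta\in\ZZ^d}$ such that $P(\alpha,\beta)=0$ if $\abs{\alpha-M\beta}$ exceeds some constant, and
\[
P(\alpha+KM\kappa,\beta+K\kappa)=P(\alpha,\beta),\qquad \kappa\in\ZZ^d .
\]
It \emph{generates} $\Pi_{n-1}$ if it coincides on $\Pi_{n-1}$ with a subdivision operator whose symbol satisfies the zero conditions of order $n$. It is \emph{short} for $(f,g)$ if $\abs{M}^{-1}\norm{Pv}_f^2\le\norm{v}_g^2$ for all $v$. It is \emph{exact} for $(f,g)$ if equality always holds, that is, if $\abs{M}^{-1}P^TT(f)P=T(g)$.
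\end{definition}

The operators of period $1$ are the $\cS_p$. Grouping the grid points into blocks of size $K^d$ turns an operator of period $K$ into a subdivision operator with a matrix mask.

\section{Exact grid transfer operators}\label{sec:exact}

\begin{theorem}\label{t:exact}
Let $\sigma$ be Gram positive of degree $2q$, let $n>q$ and let $M$ be as in \eqref{eq:M}. Let $f$ and $g$ be difference symbols of accuracy $2(n-q)$ for $\sigma$ and $\sigma_M$, respectively, and let $w$ be the radius of $f$.
\begin{enumerate}
\item[(i)] There is a grid transfer operator that is exact for $(f,g)$ and generates $\Pi_{n-1}$.
\item[(ii)] If $m_i\ge w+2n+2$ for all $i$, it can be chosen with period $1$.
\end{enumerate}
\end{theorem}

For $n=q+1$ the assumption on the accuracy is always satisfied. We first illustrate the proof in a case where everything is explicit.

\begin{example}\label{ex:five}
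Let $d=2$, $q=1$, and let $f,g$ be the five-point symbols \eqref{eq:model}. Let $S$ be bilinear interpolation, whose symbol is $B_2$ up to a shift. From \eqref{eq:h} and $\sum_{\gamma_i}\abs{h_i(x_\gamma)}^4=1-\frac16(1-m_i^{-2})\lambda_i(y)$ we get
\[
g-\cG_{B_2}f=\frac{\varepsilon_1(m_2^2-1)+\varepsilon_2(m_1^2-1)}{6m_1^2m_2^2}\,\lambda_1\lambda_2 .
\]
Thus $S$ is short, and the missing energy is one squared mixed difference per coarse cell. We put it back at one interior point of each cell. Let
\[
(Wv)\bigl(M\beta+(1,1)\bigr)=t\,\bigl(v(\beta)-v(\beta+(1,0))-v(\beta+(0,1))+v(\beta+(1,1))\bigr),
\]
and $Wv=0$ elsewhere. The sequence $T(f)Sv$ vanishes at these points, and no two of them are neighbours. Hence $\norm{(S+W)v}_f^2=\norm{Sv}_f^2+2(\varepsilon_1+\varepsilon_2)t^2\norm{v}_{\lambda_1\lambda_2}^2$, and $S+W$ is exact if
\[
t^2=\frac{\varepsilon_1(m_2^2-1)+\varepsilon_2(m_1^2-1)}{12\,m_1m_2(\varepsilon_1+\varepsilon_2)} .
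\]
For $M=2I$ we obtain $t=\pm1/4$, which is linear interpolation on triangles. For $M=\diag(2,3)$ the mask is
\[
\begin{pmatrix}
\frac16+t&\frac13&\frac12&\frac13-t&\frac16\\[2pt]
\frac13&\frac23&1&\frac23&\frac13\\[2pt]
\frac16-t&\frac13&\frac12&\frac13+t&\frac16
\end{pmatrix},\qquad t^2=\frac{8\varepsilon_1+3\varepsilon_2}{72(\varepsilon_1+\varepsilon_2)} .
\]
It is interpolatory, and its support is no larger than that of the smallest mask for this dilation in \cite{CDRT}.
\end{example}

In general, a short operator has to be constructed (subsection \ref{ss:short}), the missing energy has to be split into local squares (subsection \ref{ss:sos}), and one has to find room for them on the fine grid (subsection \ref{ss:proof}).

\subsection{A short subdivision operator}\label{ss:short}

Under the assumptions of Theorem \ref{t:exact}, let $G=\cG_{B_n}f$. The symbol $B_n$ has no zero on $M^{-1}\TT$ and satisfies the zero conditions of order $n$. Therefore $G>0$ on $\TT\setminus\{0\}$ and
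\begin{equation}\label{eq:G0}
G(y)=\abs{M}^{-2}(f\abs{B_n}^2)(M^{-1}y)+O(\abs{y}^{2n}).
\end{equation}
So $G$, like $g$, is a difference symbol of accuracy $2(n-q)$ for the Gram positive form $\sigma_M$. If $s$ is an even trigonometric polynomial with $s(0)=1$, then
\begin{equation}\label{eq:p}
p(x)=B_n(x)s(Mx)
\end{equation}
satisfies the zero conditions of order $n$, and we have $\cS_p=\cS_{B_n}T(s)$ and $\cG_pf=s^2G$.

\begin{lemma}\label{l:short}
For every $\delta>0$ there is an even trigonometric polynomial $s$ with $s(0)=1$ such that $D=g-s^2G$ satisfies
\begin{enumerate}
\item[(i)] $0<D(y)\le\delta\abs{y}g(y)$ on $\TT\setminus\{0\}$,
\item[(ii)] $D=D_{2n}+O(\abs{y}^{2n+2})$ with a Gram positive form $D_{2n}$ of degree $2n$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1 (the origin).} Write $g=\sigma_Mb+O(\abs{y}^{2n})$ and $G=\sigma_Mb'+O(\abs{y}^{2n})$ with even $b,b'$. Choose an even trigonometric polynomial $s_1=\sqrt{b/b'}+O(\abs{y}^{2n})$. Then $g-s_1^2G=E+O(\abs{y}^{2n+2})$ with a form $E$ of degree $2n$. For $s_0=s_1-c\lambda^{n-q}$ we obtain
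\[
g-s_0^2G=E+2c\abs{y}^{2(n-q)}\sigma_M+O(\abs{y}^{2n+2}).
\]
The form $\abs{y}^{2(n-q)}\sigma_M$ is Gram positive, since $\abs{y}^{2(n-q)}\sum_{\abs\mu=q}y^{2\mu}$ is a combination of all $y^{2\mu}$, $\abs\mu=n$, with positive coefficients. We fix $c$ so large that $D_{2n}=E+2c\abs{y}^{2(n-q)}\sigma_M$ is Gram positive.

\emph{Step 2 (the rest of $\TT$).} The function $\psi=\sqrt{g/G}$, with $\psi(0)=1$, is continuous, even and positive. By Step 1, in a neighbourhood of $0$ the difference
\[
\psi-s_0=\frac{g-s_0^2G}{G(\psi+s_0)}
\]
lies between two positive multiples of $\lambda^{n-q}$. For small $\eta>0$ choose an even continuous $\chi\colon\TT\to[0,1]$ with $\chi=0$ for $\abs{y}\le\eta$ and $\chi=1$ for $\abs{y}\ge2\eta$. Set $s_*=(1-\chi)s_0+\chi(1-\eta^2)\psi$. Then $\psi-s_*=(1-\chi)(\psi-s_0)+\chi\eta^2\psi$, so that
\[
c_\eta\lambda^{n-q}\le\psi-s_*\le C\eta\abs{y}\qquad\text{on }\TT,
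\]
with $c_\eta>0$ and with $C$ independent of $\eta$. The function $t_*=(s_*-s_0)/\lambda^{n-q+1}$ vanishes near $0$ and is continuous, even and periodic. Choose an even trigonometric polynomial $t$ with $\abs{t-t_*}\le c_\eta/(8d)$, and let $s=s_0+\lambda^{n-q+1}t$. Since $\lambda\le4d$, we have $\abs{s-s_*}\le(\psi-s_*)/2$. Hence $0<\psi-s\le2C\eta\abs{y}$ for $y\ne0$. If $\eta$ is small, then $s>0$ and $D=g(\psi-s)(\psi+s)/\psi^2$ satisfies (i). Finally, (ii) follows from Step 1 and $s-s_0=O(\abs{y}^{2(n-q)+2})$.
\end{proof}

\subsection{The missing energy as a sum of squares}\label{ss:sos}

Strictly positive trigonometric polynomials are sums of Hermitian squares \cite{Dritschel}, and zeros with a definite Hessian can be admitted \cite{CPSS}. We need a zero of higher order and a bound on the number of squares, so we give a direct proof.

\begin{lemma}\label{l:sos}
Let $D$ be an even trigonometric polynomial that is positive on $\TT\setminus\{0\}$ and satisfies (ii) of Lemma \ref{l:short}. Then
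\[
D=\sum_{k=1}^{\nu}\abs{e_k}^2,\qquad \nu=(2^d+1)\binom{n+d-1}{d-1},
\]
with trigonometric polynomials $e_k=O(\abs{y}^n)$.
\end{lemma}

\begin{proof}
\emph{Step 1 (a positive definite matrix).} Let $z=(z_\mu)_{\abs\mu=n}$ be a column vector, and let $Q$ be a positive definite Gram matrix of $D_{2n}$. Since $z_\mu=\ii^ny^\mu+O(\abs{y}^{n+1})$, we have $D-z^*Qz=O(\abs{y}^{2n+1})$. Moreover, $\overline{z_\mu}z_{\mu'}=\pm e^{\ii\mu\cdot y}z_{\mu+\mu'}$. Hence $D=z^*H_0z$ for a matrix trigonometric polynomial $H_0$ with $H_0(0)=Q$. We replace $H_0$ by its Hermitian part. For every $c>0$, the matrix
\[
H=H_0+c\,(\abs{z}^2I-zz^*)
\]
also satisfies $D=z^*Hz$. For a unit vector $\xi$, the number $\xi^*(\abs{z}^2I-zz^*)\xi$ is nonnegative, and it vanishes only if $y=0$ or if $\xi$ is a multiple of $z(y)\ne0$. In both cases $\xi^*H_0(y)\xi>0$. By compactness, $H$ is positive definite on $\TT$ for large $c$.

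\emph{Step 2 (factorization).} Let $\norm{X}_*$ be the sum of the spectral norms of the Fourier coefficients of $X$. This norm is submultiplicative. Choose $\eta>0$ with $H-\eta I$ positive definite on $\TT$. The square root of $H-\eta I$ is smooth and has real Fourier coefficients. A sufficiently long partial sum $X_0$ of its Fourier series therefore satisfies
\[
H=X_0^*X_0+\eta(I+E),\qquad \norm{E}_*\le2^{-d-1}.
\]
Let $\mathcal Y$ be the space of Hermitian matrix trigonometric polynomials with frequencies in $[-N,N]^d$, where $N$ is such that $E\in\mathcal Y$. For $Y\in\mathcal Y$ and $\theta\in\{\pm1\}^d$, define $Y_\theta$ by multiplying the coefficient of index $\alpha$ by $\prod_i(1+\theta_i\operatorname{sign}\alpha_i)/2$. Then $\sum_\theta Y_\theta=Y$ and $\sum_\theta\norm{Y_\theta}_*=\norm{Y}_*$. The frequencies of $Y_\theta$ lie in a cube of side $N$, so $Y_\theta^*Y_\theta\in\mathcal Y$. Consequently the continuous map
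\[
Y\mapsto E-2^{d-2}\sum_\theta Y_\theta^*Y_\theta
\]
sends the ball $\norm{Y}_*\le2^{-d}$ of $\mathcal Y$ into itself. By Brouwer's theorem it has a fixed point $Y$, and then
\[
2^{-d}\sum_\theta(I+2^{d-1}Y_\theta)^*(I+2^{d-1}Y_\theta)=I+Y+2^{d-2}\sum_\theta Y_\theta^*Y_\theta=I+E .
\]
Thus $H=\sum_{j=0}^{2^d}X_j^*X_j$ with square matrices $X_j$ of trigonometric polynomials. The $e_k$ are the entries of the vectors $X_jz$.
\end{proof}

\subsection{Proof of Theorem \ref{t:exact}}\label{ss:proof}

\begin{proof}
Fix $\delta>0$. Take $s$ and $D$ from Lemma \ref{l:short}, $p$ from \eqref{eq:p} and the $e_k$ from Lemma \ref{l:sos}. Let the frequencies of all $e_k$ lie in a common cube of side $R$. Let $K\in\NN$ satisfy $Km_i>w$ for all $i$.

\emph{Step 1 (splitting into cells).} The quadratic form
\[
Q(v)=\sum_{\beta\in\{0,\dots,K-1\}^d}\ \sum_{k=1}^\nu\bigl((T(e_k)v)(\beta)\bigr)^2
\]
is nonnegative, vanishes on $\Pi_{n-1}$ and depends on at most $(K+R)^d$ values of $v$. So $Q=\sum_{l=1}^r\tau_l^2$, where
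\begin{equation}\label{eq:rank}
r\le\min\{(K+R)^d,\ \nu K^d\}
\end{equation}
and the $\tau_l$ are finitely supported linear functionals that vanish on $\Pi_{n-1}$. Moreover,
\begin{equation}\label{eq:cells}
\norm{v}_D^2=\sum_{\kappa\in\ZZ^d}\sum_{l=1}^r\tau_l\bigl(v(\cdot+K\kappa)\bigr)^2 .
\end{equation}

\emph{Step 2 (bubbles).} Let $Z$ be the space of sequences $\zeta$ that are supported in the box $\prod_i\{0,\dots,Km_i-w-1\}$ and for which $T(f)\zeta$ is orthogonal to all columns of $\cS_{B_n}$. The sequence $T(f)\zeta$ is supported in $\prod_i[-w,Km_i-1]$, and the column of index $\beta$ is supported in $\prod_i[m_i\beta_i,\,m_i\beta_i+n(m_i-1)]$. Only the indices with $-n-w/m_i<\beta_i\le K-1$ can impose a condition. Thus
\[
\dim Z\ge\prod_{i=1}^d(Km_i-w)-\prod_{i=1}^d\bigl(K+n-1+\lceil w/m_i\rceil\bigr).
\]
The right-hand side is $(\abs{M}-1)K^d+O(K^{d-1})$, and $\abs{M}\ge4$. By \eqref{eq:rank}, $\dim Z\ge r$ for all large $K$. If $m_i\ge w+2n+2$ for all $i$, then already for $K=1$
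\[
\dim Z\ge(2^d-1)(n+1)^d\ge(2^d+1)(n+1)^{d-1}\ge\nu\ge r .
\]

\emph{Step 3 (correction).} The form $\langle T(f)\cdot,\cdot\rangle$ is an inner product on finitely supported sequences. Choose $\zeta_1,\dots,\zeta_r\in Z$ that are orthogonal for it, with $\norm{\zeta_l}_f^2=\abs{M}$, and define
\begin{equation}\label{eq:P}
P=\cS_p+W,\qquad Wv=\sum_{\kappa\in\ZZ^d}\sum_{l=1}^r\tau_l\bigl(v(\cdot+K\kappa)\bigr)\,\zeta_l(\cdot-KM\kappa).
\end{equation}
This is a grid transfer operator of period $K$. It generates $\Pi_{n-1}$, because $W$ annihilates $\Pi_{n-1}$. Distinct translates of the box in Step 2 by $KM\ZZ^d$ have distance greater than $w$ in the maximum norm. Hence all $\zeta_l(\cdot-KM\kappa)$ are mutually orthogonal. They are also orthogonal to the range of $\cS_{B_n}$, which contains that of $\cS_p$. By \eqref{eq:cells} and \eqref{eq:G},
\begin{equation}\label{eq:W}
\abs{M}^{-1}\norm{Wv}_f^2=\norm{v}_D^2,\qquad \abs{M}^{-1}\norm{Pv}_f^2=\norm{v}_{s^2G}^2+\norm{v}_D^2=\norm{v}_g^2 .
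\end{equation}
So $P$ is exact.
\end{proof}

\subsection{Limits of the result}

The next proposition shows that periodic rules cannot be avoided in general, and that the bound in Theorem \ref{t:exact}(ii) has the right dependence on $w$. It also shows that Example \ref{ex:five} has no interpolatory analogue of higher order, that its mask has to depend on the anisotropy, and that ellipticity of $\sigma$ alone is not enough for Theorem \ref{t:exact}(ii).

\begin{proposition}\label{p:limits}
\begin{enumerate}
\item[(i)] Let $M=mI$ and $f=\frac14(3+\cos mx_1)\lambda^q$, a difference symbol for $\abs{x}^{2q}$ of radius $m+q$. No $\cS_p$ is exact for $(f,m^{-2q}f)$.
\item[(ii)] Let $q\ge2$. No grid transfer operator with $(Pv)(M\beta)=v(\beta)$ for all $v$ and $\beta$ is short for the pair \eqref{eq:model}.
\item[(iii)] Let $M=\diag(2,m)$, $m\ge3$. No $\cS_p$ is exact for the pairs \eqref{eq:model} with two different ratios $\varepsilon_1/\varepsilon_2$.
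\item[(iv)] For $d=4$ there are a positive definite form of degree $14$ and a difference symbol $f$ for it such that, for all $M=mI$, no $\cS_p$ with $p(0)=\abs{M}$ is exact for $(f,m^{-14}f)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By \eqref{eq:G}, $\cG_pf$ is divisible by $3+\cos y_1$. At a complex point $(y_1,0,\dots,0)$ with $\cos y_1=-3$ we have $\lambda=8$ and $\abs{\cos my_1}>3$, so $f$ does not vanish there.

(ii) For $u=Pv$ we have $\hat v(y)=\abs{M}^{-1}\sum_\gamma\hat u(x_\gamma)$. The Cauchy-Schwarz inequality gives $\abs{M}^{-1}\norm{u}_f^2\ge\norm{v}_F^2$ with $1/F(y)=\sum_\gamma1/f(x_\gamma)$. If $P$ is short, then $F\le g$, and so $1/g(y)-1/f(M^{-1}y)$ is bounded above near $0$. But along $y=(t,0,\dots,0)$ this difference equals
\[
\frac{q\,m_1^{2q}}{12\,\varepsilon_1}(1-m_1^{-2})\,t^{2-2q}\,\bigl(1+O(t^2)\bigr).
\]

(iii) By linearity we would have $\cG_p\lambda_i^q=m_i^{-2q}\lambda_i^q$ for $i=1,2$. At $y=(\pi,\pi)$ we have $\lambda_1(x_\gamma)=2$ and $\lambda_2(x_\gamma)\ge4\sin^2\frac{\pi}{2m}$ for all $\gamma$. The first identity gives $\abs{M}^{-2}\sum_\gamma\abs{p(x_\gamma)}^2=2^{-q}$. The second one then gives $m^2\sin^2\frac\pi{2m}\le2$. For $m\ge3$ the left-hand side is at least $9/4$.

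(iv) Let $\omega_i$ be the Motzkin sextic in the three variables other than $y_i$. It is nonnegative and is not a sum of squares \cite{Motzkin}. Put $\sigma_0=\sum_iy_i^8\omega_i$. Suppose that $Q\sigma_0$ is a sum of squares for a quadratic form $Q\ne0$. Then $Q\ge0$, so some $y_i^2$ has a positive coefficient in $Q$. The leading coefficient of $Q\sigma_0$ with respect to $y_i$ is then both a sum of squares and a positive multiple of $\omega_i$, which is impossible. The cone of sums of squares is closed and $Q$ can be normalized. Hence, for small $\eta>0$, the positive definite form $\sigma=\sigma_0+\eta\abs{y}^{14}$ has no such multiplier $Q$ either.

Choose an even trigonometric polynomial $f=\sigma-\abs{y}^{16}+O(\abs{y}^{18})$. After adding a large multiple of $\lambda^9$, it is a difference symbol. Suppose that $\cG_pf=m^{-14}f$ and $p(0)=\abs{M}$. The terms with $\gamma\ne0$ in \eqref{eq:G} are nonnegative, and their sum is $O(\abs{y}^{16})$. So $p(x_\gamma)=O(\abs{y}^8)$ for $\gamma\neq0$, and the part $\Sigma$ of degree $16$ of this sum is a sum of squares. Comparing terms of degree $16$ gives $Q\sigma=(m^{-14}-m^{-16})\abs{y}^{16}+\Sigma$ for a quadratic form $Q$, a contradiction.
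\end{proof}

\section{Convergence and refinable bases}\label{sec:basis}

In this section $M=mI$ and $g=m^{-2q}f$, so that the same operator can be used on all levels.

\begin{theorem}\label{t:basis}
Let $\sigma$ be Gram positive of degree $2q$, let $n>q$ and $m\ge2$. Let $f$ be a difference symbol for $\sigma$ of accuracy $2(n-q)$ and radius $w$. There are $K\in\NN$ and compactly supported functions $\phi_\beta\in H^q(\RR^d)$, $\beta\in\ZZ^d$, with $\phi_{\beta+K\kappa}=\phi_\beta(\cdot-K\kappa)$ for $\kappa\in\ZZ^d$, such that
\begin{enumerate}
\item[(i)] $a(\phi_\alpha,\phi_\beta)=\mathrm f(\alpha-\beta)$ for all $\alpha,\beta\in\ZZ^d$,
\item[(ii)] $\phi_\beta=\sum_\alpha P(\alpha,\beta)\,\phi_\alpha(m\,\cdot)$, where $P$ is an exact grid transfer operator of period $K$,
\item[(iii)] for $\pi\in\Pi_{n-1}$, the sum $\sum_\beta\pi(\beta)\phi_\beta$ is a polynomial with the same leading homogeneous part as $\pi$,
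\item[(iv)] $C^{-1}\norm{v}\le\norm{\sum_\beta v(\beta)\phi_\beta}_{L^2}\le C\norm{v}$ for all $v$.
\end{enumerate}
If $m\ge w+2n+2$, one can take $K=1$, so that the $\phi_\beta$ are the shifts of one refinable function.
\end{theorem}

For $P$ in \eqref{eq:P}, the operator $\tilde P=m^{q-d/2}P$ is an isometry for $\norm{\cdot}_f$. The correction $W$ creates oscillations on every level, and we have to show that they do not accumulate. We do so with a weight that vanishes at the frequency $0$.

\begin{lemma}\label{l:contr}
There is a weight $\omega$ with $C^{-1}\abs{y}\le\omega(y)\le C\abs{y}$ on $\TT$ such that, if $\delta$ in Lemma \ref{l:short} is small enough, $\norm{\tilde Pv}_{\omega f}\le\vartheta\norm{v}_{\omega f}$ for some $\vartheta<1$ and all $v$.
\end{lemma}

\begin{proof}
For $y\ne0$ the numbers $\rho_\gamma(y)=\abs{M}^{-2}(f\abs{B_n}^2)(x_\gamma)/G(y)$ are nonnegative and have sum $1$. The function $\rho_0$ is continuous and positive on $\TT\setminus\{0\}$, and $\rho_0=1-O(\abs{y}^2)$ by \eqref{eq:G0}. Hence $\rho_0(y)\ge e^{-\Lambda\abs{y}/4}$ for some $\Lambda>0$. Let $\omega(y)=1-e^{-\Lambda\abs{y}}$ on $\TT$, extended periodically. Since $\omega\le1$ and $m\ge2$,
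\[
\sum_\gamma\rho_\gamma(y)\,\omega(x_\gamma)\le1-\rho_0(y)e^{-\Lambda\abs{y}/m}\le1-e^{-3\Lambda\abs{y}/4}\le\vartheta_0^2\,\omega(y)
\]
with $\vartheta_0<1$. The last inequality holds because $(1-e^{-3t/4})/(1-e^{-t})$ is less than $1$ for $t>0$ and tends to $3/4$ as $t\to0$, and $\TT$ is bounded. Neither $\omega$ nor $\vartheta_0$ depends on $\delta$. By \eqref{eq:G}, $s^2G\le g$, \eqref{eq:W} and Lemma \ref{l:short}(i),
\[
m^{-d}\norm{\cS_pv}_{\omega f}^2\le\vartheta_0^2\norm{v}_{\omega g}^2,\qquad
m^{-d}\norm{Wv}_{\omega f}^2\le\norm{v}_D^2\le C\delta\norm{v}_{\omega g}^2 .
\]
The claim follows with $\vartheta=\vartheta_0+\sqrt{C\delta}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:basis}]
Take $P$ from \eqref{eq:P}, with $\delta$ as in Lemma \ref{l:contr}, and with $K=1$ if $m\ge w+2n+2$.

\emph{Step 1 (splines).} Let $N$ be the tensor product B-spline with $\hat N(x)=\prod_i\bigl((1-e^{-\ii x_i})/(\ii x_i)\bigr)^n$, and let $Jv=\sum_\beta v(\beta)N(\cdot-\beta)$. Then $N\in H^q(\RR^d)$, $Jv=(J\cS_{B_n}v)(m\,\cdot)$, and
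\[
a(Jv,Jv)=\norm{v}_F^2,\qquad F(y)=\sum_{k\in\ZZ^d}(\sigma\abs{\hat N}^2)(y+2\pi k).
\]
For $y\in\TT$, a term with $k\ne0$ is at most $C\abs{y}^{2n}\prod_i(1+\abs{k_i})^{2q-2n}$. Thus $F=\sigma+O(\abs{y}^{2q+2})$ and $\abs{F-f}\le C\omega f$.

\emph{Step 2 (convergence).} Let $v_j=\tilde P^jv$ and $u_j=(JP^jv)(m^j\cdot)$. The $u_j$ are supported within a fixed distance of $\supp v$. We have $u_{j+1}-u_j=(J(P-\cS_{B_n})P^jv)(m^{j+1}\cdot)$ and $P-\cS_{B_n}=\cS_{B_n}T(s-1)+W$. By scaling, \eqref{eq:W} and Lemma \ref{l:contr},
\[
a(u_{j+1}-u_j,u_{j+1}-u_j)\le C\norm{v_j}_{(s-1)^2G+D}^2\le C\norm{v_j}_{\omega f}^2\le C\vartheta^{2j}\norm{v}_{\omega f}^2 .
\]
By the Friedrichs inequality, $u_j$ converges in $H^q(\RR^d)$ to a limit $\Phi v$. Let $\phi_\beta$ be the limit for the unit sequence at $\beta$, so that $\Phi v=\sum_\beta v(\beta)\phi_\beta$. The periodicity of the $\phi_\beta$ follows from that of $P$. By construction $\Phi v=(\Phi Pv)(m\,\cdot)$, which is (ii).

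\emph{Step 3 (stiffness matrix).} We have $a(u_j,u_j)=\norm{v_j}_F^2$ and $\norm{v_j}_f=\norm{v}_f$. Therefore
\[
\bigl|a(u_j,u_j)-\norm{v}_f^2\bigr|\le C\norm{v_j}_{\omega f}^2\to0 .
\]
So $a(\Phi v,\Phi v)=\norm{v}_f^2$, and (i) follows by polarization.

\emph{Step 4 (polynomials).} Let $v=\pi\in\Pi_{n-1}$. By locality the $u_j$ converge to $\sum_\beta\pi(\beta)\phi_\beta$ in $L^2$ on bounded sets. By \eqref{eq:sum}, $P^j\pi$ is a polynomial with the leading part of $\pi(m^{-j}\cdot)$. The operator $J$ maps $\Pi_{n-1}$ into itself and preserves leading parts. So every $u_j$ is a polynomial with the leading part of $\pi$, and the same holds for the limit. This is (iii).

\emph{Step 5 (stability).} The upper bound in (iv) follows from locality and periodicity. By (iii), $\sum_\alpha\phi_\alpha=1$. On the cube $\beta+[0,1]^d$ we thus have $\Phi v-v(\beta)=\sum_\alpha(v(\alpha)-v(\beta))\phi_\alpha$, where only indices $\alpha$ at a bounded distance from $\beta$ contribute. Summing over the cubes gives
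\[
\norm{v}^2\le2\norm{\Phi v}_{L^2}^2+C\norm{v}_\lambda^2\le2\norm{\Phi v}_{L^2}^2+\tfrac12\norm{v}^2+C'\norm{v}_f^2 .
\]
The restrictions of the functions $\Phi v$ to $(0,K)^d$ form a finite dimensional space. Equivalence of norms on it and periodicity give $\norm{v}_f^2=a(\Phi v,\Phi v)\le C\norm{\Phi v}_{L^2}^2$. This proves the lower bound.
\end{proof}

A compactly supported function $\phi$ satisfies the \emph{Strang-Fix conditions of order $n$} if $\hat\phi(0)=1$ and $\hat\phi$ has zeros of order at least $n$ on $2\pi\ZZ^d\setminus\{0\}$. The implication (b)$\Rightarrow$(a) below goes back to \cite{SF}. Theorem \ref{t:basis} provides the converse.

\begin{corollary}\label{c:SF}
Let $f$ be a difference symbol for a Gram positive form of degree $2q$, and let $n>q$. The following are equivalent.
\begin{enumerate}
\item[(a)] $f$ has accuracy $2(n-q)$.
\item[(b)] $T(f)$ is the stiffness matrix of the shifts of a compactly supported $\phi\in H^q(\RR^d)$ that satisfies the Strang-Fix conditions of order $n$.
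\item[(c)] For every sufficiently large $m$, (b) holds with a function $\phi$ that has stable shifts and is refinable with dilation $mI$ and a finite mask.
\end{enumerate}
\end{corollary}

\begin{proof}
Assume (a), and take $\phi=\phi_0$ from Theorem \ref{t:basis} with $K=1$. By (iii), for $\abs\mu<n$ the periodic function $\sum_\beta(x-\beta)^\mu\phi(x-\beta)$ is a polynomial. So it is constant, and it equals $1$ for $\mu=0$. Its Fourier coefficients are $\ii^{\abs\mu}\partial^\mu\hat\phi(2\pi k)$. This proves (c), which implies (b).

Assume (b). Then $f(y)=\sum_k(\sigma\abs{\hat\phi}^2)(y+2\pi k)$. For $\abs\mu=q$, the sequence $\bigl(\widehat{\partial^\mu\phi}(y+2\pi k)\bigr)_{k\ne0}$ consists of Fourier coefficients of the periodization of $e^{-\ii y\cdot x}\partial^\mu\phi(x)$. It is therefore a smooth $\ell^2$-valued function of $y$, and it vanishes to order $n$ at $y=0$. Hence $f=\sigma\abs{\hat\phi}^2+O(\abs{y}^{2n})$, which gives (a).
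\end{proof}

\section{Subdivision and geometric multigrid}\label{sec:mg}

\subsection{The V-cycle}

As in the strategy of \cite{CDRT} for anisotropic problems, we allow a fixed number $j_0$ of arbitrary coarsening steps, followed by isotropic ones. A \emph{hierarchy} consists of dilations $M_j$ as in \eqref{eq:M}, difference symbols $f_j$ for forms of degree $2q$, and grid transfer operators $P_j$ with dilation $M_j$, $j\ge0$. We require that $f_{j+1}$ is a rediscretization of $f_j$ and that
\[
M_j=mI,\qquad P_j=P_{j_0},\qquad f_{j+1}=m^{-2q}f_j\qquad\text{for }j\ge j_0 .
\]
Let $\Omega\subset\RR^d$ be a bounded Lipschitz domain and let $0<h\le1$. The grids are
\[
\Omega_0=h^{-1}\Omega\cap\ZZ^d,\qquad \Omega_{j+1}=\{\beta\in\ZZ^d:\ M_j\beta\in\Omega_j,\ \supp P_j(\cdot,\beta)\subset\Omega_j\}.
\]
Thus the rules are not truncated at the boundary. Instead, as in \cite{KY}, we keep only the coarse points whose masks fit into the finer grid. The matrix $A_j$ is the Toeplitz section of $T(f_j)$ on $\Omega_j$, and vectors on $\Omega_j$ are extended by zero.

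On a level $j<\ell$, the V-cycle performs one Gauss-Seidel step in any ordering, a recursive coarse grid correction with the restriction $\abs{M_j}^{-1}P_j^T$ and the prolongation $P_j$, and one Gauss-Seidel step in the reverse ordering. On level $\ell$ it solves exactly. If $\ell$ is the first level with $m^\ell h\ge1$, a cycle costs $O(h^{-d})$ operations.

\begin{theorem}\label{t:vcycle}
Suppose that each $P_j$ is short for $(f_j,f_{j+1})$ and generates $\Pi_q$. Then the iteration matrix of the V-cycle has $A_0$-norm at most $1-c$, where $c>0$ depends only on the hierarchy and on $\Omega$. In particular, $c$ is independent of $h$ and $\ell$.
\end{theorem}

The boundary enters only through a discrete Hardy inequality. Let $\varrho(\alpha)=1+\dist(\alpha,\RR^d\setminus h^{-1}\Omega)$.

\begin{lemma}\label{l:hardy}
If $v$ is supported in $\Omega_0$, then $\norm{\varrho^{-q}v}\le C\norm{v}_{\lambda^q}$, with $C$ independent of $h$.
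\end{lemma}

\begin{proof}
Every boundary point of $\Omega$ is the vertex of an exterior cone of fixed aperture and height. Choose a finite set $E\subset\ZZ^d\setminus\{0\}$ such that every cone of half this aperture with vertex $0$ contains the direction of some $e\in E$. We claim that for each $\alpha\in\Omega_0$ there are $e\in E$ and $1\le k\le C\varrho(\alpha)$ such that
\[
\alpha+ke,\ \dots,\ \alpha+(k+q-1)e\notin\Omega_0 .
\]
If $h\varrho(\alpha)$ is below a fixed small constant, use the cone at the point of $\partial(h^{-1}\Omega)$ nearest to $\alpha$. The $q$ points lie in it when $k$ is a sufficiently large fixed multiple of $\lceil\varrho(\alpha)\rceil$. Otherwise take the least $k$ that exceeds the diameter of $h^{-1}\Omega$.

Let $\nabla_e$ be the forward difference with step $e$. Summing $q$ times along the line gives
\[
\varrho(\alpha)^{-q}\abs{v(\alpha)}\le\varrho(\alpha)^{-q}k^{q-1}\sum_{i=0}^{k-1}\abs{\nabla_e^qv(\alpha+ie)}\le\frac Ck\sum_{i=0}^{k-1}\abs{\nabla_e^qv(\alpha+ie)} .
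\]
The lemma follows from the Hardy-Littlewood maximal inequality on the lines $\alpha+\ZZ e$ and from $\norm{\nabla_e^qv}\le C\norm{v}_{\lambda^q}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:vcycle}]
Let $H_j=M_0\cdots M_{j-1}$, $H_0=I$. The diagonal entries of $H_j$ are comparable to $m^j$. The iteration does not change if we use the matrices $\tilde A_j=\abs{H_j}A_j$ and the restrictions $P_j^T$. Each $\tilde A_j$ is $m^{j(d-2q)}$ times a Toeplitz section of one of finitely many difference symbols. By shortness and the definition of the grids, $P_j^T\tilde A_jP_j\le\tilde A_{j+1}$.

\emph{Step 1 (algebraic bounds).} This step is a one-sided form of the Xu-Zikatanov identity \cite{XZ}. Fix $j<\ell$ and write $A=\tilde A_j=L+L^T-\Delta$, where $\Delta$ is the diagonal and $L$ the lower triangular part including the diagonal. Started from zero, the cycle maps a right-hand side $r$ to $\cV_jr$, where $\cV_\ell=\tilde A_\ell^{-1}$ and
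\begin{equation}\label{eq:V}
\cV_j=L^{-T}\Delta L^{-1}+(I-L^{-T}A)\,P_j\cV_{j+1}P_j^T\,(I-AL^{-1}).
\end{equation}
These matrices are positive definite. If $P_j\cV_{j+1}P_j^T$ is replaced by $A^{-1}$, the right-hand side of \eqref{eq:V} equals $A^{-1}$. Since $P_j\tilde A_{j+1}^{-1}P_j^T\le A^{-1}$, induction gives $\cV_j\le\tilde A_j^{-1}$. It remains to prove that $\langle\cV_0^{-1}v,v\rangle\le C\norm{v}_{\lambda^q}^2$ for all $v$ on $\Omega_0$.

For arbitrary vectors $v_j$ on $\Omega_j$ we have
\[
v_j=L^{-T}b+(I-L^{-T}A)P_jv_{j+1},\qquad b=Av_j-(L-\Delta)(v_j-P_jv_{j+1}).
\]
Take the inner product with $r=\cV_j^{-1}v_j$. By \eqref{eq:V} and the Cauchy-Schwarz inequality,
\[
\langle\cV_j^{-1}v_j,v_j\rangle\le\langle\Delta^{-1}b,b\rangle+\langle\cV_{j+1}^{-1}v_{j+1},v_{j+1}\rangle .
\]
As $\lambda^{2q}\le C\lambda^{q+1}$, for any $v_1,\dots,v_\ell$ and $v_0=v$ we obtain
\begin{equation}\label{eq:XZ}
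\langle\cV_0^{-1}v,v\rangle\le C\sum_{j<\ell}m^{j(d-2q)}\Bigl(\norm{v_j}_{\lambda^{q+1}}^2+\norm{v_j-P_jv_{j+1}}^2\Bigr)+Cm^{\ell(d-2q)}\norm{v_\ell}_{\lambda^q}^2 .
\end{equation}

\emph{Step 2 (averages).} Call a linear operator $U$ an \emph{average of level $j$} if $(Uv)(\beta)$ is a combination of the values $v(\alpha)$, $\abs{\alpha-H_j\beta}\le Cm^j$, with coefficients bounded by $Cm^{-jd}$. Then $m^{jd}\norm{Uv}^2\le C\norm{v}^2$ on $\ell^2$. If $U$ annihilates $\Pi_{k-1}$, the discrete Poincar\'e inequality of order $k$ on cubes of side $Cm^j$ also gives $m^{jd}\norm{Uv}^2\le Cm^{2jk}\norm{v}_{\lambda^k}^2$. Splitting $\hat v$ at $m^{2j}\lambda=1$, we get
\begin{equation}\label{eq:BH}
m^{jd}\norm{Uv}^2\le C\norm{v}_{\min\{1,\,(m^{2j}\lambda)^k\}}^2 .
\end{equation}

\emph{Step 3 (restrictions).} Let $P_j$ coincide on $\Pi_q$ with the subdivision operator with symbol $\abs{M_j}\,p_j$, which satisfies the zero conditions of order $q+1$. So $p_j(0)=1$. Let $\chi_j$ be the symbol of the mean over $H_j[0,1)^d\cap\ZZ^d$. Since $\norm{H_iH_j^{-1}}\le2^{i-j}$ for $i<j$, the functions
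\[
y\mapsto\chi_j(H_j^{-1}y)\prod_{i<j}p_i(H_iH_j^{-1}y)
\]
are $1+O(\abs{y})$ on a complex neighbourhood of $0$, uniformly in $j$. Their reciprocals therefore agree up to $O(\abs{y}^{q+1})$ with combinations $t_j$ of the $z_\mu$, $\abs\mu\le q$, whose coefficients are uniformly bounded. Set
\[
r_j(x)=\chi_j(x)\,t_j(H_jx),\qquad (R_jv)(\beta)=(T(r_j)v)(H_j\beta).
\]
Then $R_0=I$, $R_j$ is an average of level $j$, and $p_j(H_jx)r_{j+1}(x)=r_j(x)+O(\abs{x}^{q+1})$. By \eqref{eq:sum}, $P_jR_{j+1}=R_j$ on $\Pi_q$. So $R_j-P_jR_{j+1}$ and $\nabla^\mu R_j$, $\abs\mu=q+1$, are averages of level $j$ that annihilate $\Pi_q$. Similarly, $\nabla^\mu R_\ell$ annihilates $\Pi_{q-1}$ for $\abs\mu=q$. Moreover,
\[
\sum_{j\ge0}m^{-2qj}\min\{1,(m^{2j}\lambda)^{q+1}\}\le C\lambda^q .
\]
By \eqref{eq:BH}, the right-hand side of \eqref{eq:XZ} with $R_jv$ in place of $v_j$ is at most $C\norm{v}_{\lambda^q}^2$.

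\emph{Step 4 (the boundary).} Let $v_j=R_jv$ on $\Omega_j$ and $v_j=0$ elsewhere. By locality of the $P_j$ and induction on $j$, the set $\Omega_j$ contains every $\beta$ with $\varrho(H_j\beta)>C_1m^j$, for a fixed large $C_1$. Hence $R_jv-v_j$ depends only on the values $v(\alpha)$ with $\varrho(\alpha)\le C_2m^j$. By Lemma \ref{l:hardy},
\[
\sum_{j\ge0}m^{j(d-2q)}\norm{R_jv-v_j}^2\le C\sum_{j\ge0}m^{-2qj}\sum_{\varrho(\alpha)\le C_2m^j}v(\alpha)^2\le C\norm{\varrho^{-q}v}^2\le C\norm{v}_{\lambda^q}^2 .
\]
The $P_j$ are bounded on $\ell^2$, and $v_0=v$. Together with Step 3 and \eqref{eq:XZ}, this gives $\langle\cV_0^{-1}v,v\rangle\le C\langle A_0v,v\rangle$. So the spectrum of the $A_0$-selfadjoint matrix $I-\cV_0A_0$ lies in $[0,1-1/C]$.
\end{proof}

\subsection{Admissible grid transfer operators}

\begin{corollary}
Let the dilations and symbols of a hierarchy be given, where $f_0$ is a difference symbol for a Gram positive form. The conclusion of Theorem \ref{t:vcycle} holds for each of the following choices of the $P_j$, with $n=q+1$:
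\begin{enumerate}
\item[(i)] the operators of Theorem \ref{t:exact}, for which the geometric and the Galerkin V-cycle coincide,
\item[(ii)] the subdivision operators with the symbols \eqref{eq:p}, where $s$ is given by Lemma \ref{l:short},
\item[(iii)] the B-spline operators $\cS_{B_{q+1}}$, if consecutive symbols are of the form \eqref{eq:model}.
\end{enumerate}
\end{corollary}

\begin{proof}
All these operators generate $\Pi_q$. Those in (i) are exact, and \eqref{eq:main} passes to the Toeplitz sections by the definition of the grids. Those in (ii) are short by Lemma \ref{l:short}(i). For (iii), \eqref{eq:h} gives
\[
\abs{M}^{-2}(\lambda_i^q\abs{B_{q+1}}^2)(x_\gamma)\le m_i^{-2q}\lambda_i^q(y)\prod_{k=1}^d\abs{h_k(x_\gamma)}^2 .
\]
Summing over $\gamma$ yields $\cG_{B_{q+1}}\lambda_i^q\le m_i^{-2q}\lambda_i^q$, and so $\cG_{B_{q+1}}f\le g$.
\end{proof}

For short operators, zero conditions of order $q+1$ thus suffice, in place of the order $2q$ required in \cite{CDRT}. Shortness also separates the two kinds of schemes compared there. For the symbols \eqref{eq:model} with $q\ge2$, the approximating B-spline scheme is short, whereas by Proposition \ref{p:limits}(ii) no interpolatory scheme is.

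\section{Conclusions}\label{sec:concl}

For symmetric, consistent, elliptic constant coefficient stencils, and under the Legendre condition, rediscretization is Galerkin coarsening with respect to a suitable local grid transfer operator. The difference matrices of all levels of an isotropic hierarchy are then the stiffness matrices of nested conforming spaces. The geometric V-cycle is optimal on Lipschitz domains, and this remains true if the Galerkin identity is relaxed to an inequality.

Several questions remain open. Example \ref{ex:five} shows that exact masks can be very small, and it would be useful to know their minimal size for other standard stencils. For a fixed small dilation, we do not know which stencils admit an exact scalar mask. Proposition \ref{p:limits}(iii) does not exclude a single operator of period $K>1$ that is exact for all anisotropies. Finally, the correction in \eqref{eq:P} is carried out cell by cell, which suggests an extension to variable coefficients.

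\end{document}
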